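# THE UNIVARIATE SEARCH FOR THE MINIMAX LOCATION PROBLEM WITH INTERACTING FACILITIES NEED NOT CONVERGE

Claude

*Autonomous unpublished manuscript*

Abstract — *We consider the Euclidean minimax location problem in which new facilities are linked to demand points and to each other. The univariate search moves each facility in turn to the 1-center of its neighbors. It is known to converge on a line. We show that it can fail in the plane, even with unit weights and no set-up costs. In one instance, a suitable starting point makes the accumulation points of a given facility form any prescribed nonempty compact connected subset of the unit disc. In another, there is a starting point for which the steps do not tend to zero. Both results also hold for the simultaneous search (the iterated midrange filter) with any damping factor $\tau\in(0,1]$, the instances depending on $\tau$. This settles the convergence question left open by Bačák, Hertrich, Neumayer and Steidl. For the univariate search, and for $\tau\le 1/2$, the average step always tends to zero.*

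Keywords: Facility location, minimax, 1-center, univariate search, Lipschitz extension.

## INTRODUCTION

Several new facilities are to be located among finitely many demand points in $R^n$. Each facility is linked to some demand points or other facilities, called its neighbors, and has at least one neighbor.

Let

$X_j$ be the location of facility or demand point $j$;

$X$ be the vector of facility locations;

$w_{jl}>0$ be the weight of the link between $j$ and $l$;

$g_{jl}\ge 0$ be the set-up cost of this link.

We wish to minimize the largest cost of a link,

$$F(X)=\max_{\text{links } jl}\{w_{jl}|X_j-X_l|+g_{jl}\}. \tag{1}$$

Without set-up costs this is the multi-facility minimax location problem [6, 8]. It is also the problem of extending a vector-valued function on a graph with the least Lipschitz constant [2, 7, 10].

If only facility $j$ may move, its links form a single facility problem with set-up costs. The solution $C_j(X)$, the *center* of $j$, is unique [5, Theorem 2] and lies in the convex hull of the neighbors. It therefore depends continuously on $X$. It also minimizes $F$ over $X_j$. This suggests two algorithms, neither of which has ties to break.

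*The univariate search.* Go through the facilities in a fixed order, replacing $X_j$ by $C_j(X)$. The result of $t$ passes is $X^{(t)}$.

*The simultaneous search.* For a fixed $\tau\in(0,1]$, set

$$X^{(t+1)}=X^{(t)}+\tau\,[C(X^{(t)})-X^{(t)}]. \tag{2}$$

Drezner [5] studied the univariate search for a related model, in which every cost involves all the facilities. He proved that the steps tend to zero, and expected an example of non-convergence, if any, to be very hard to construct. We ask his question for problem (1).

On a line both algorithms converge. For the univariate search this follows from the theorem of Voráček and Werner [11] on maxima of affine functions, and polynomial bounds for unit weights are given in [1]. For (2) with $\tau<1$ it was proved by Bačák, Hertrich, Neumayer and Steidl [2, Corollary 5.6].

For $n\ge2$ the fixed points, called discrete $\infty$-harmonic extensions, need not be optimal [10]. In [2], iteration (2) is applied in this case to the inpainting of color images, and its convergence is left open. It is shown there that the accumulation points are fixed points *if* the steps tend to zero [2, Corollary 5.7]. The examples of non-convergent coordinate descent in [3] and [9] use specially built objective functions and do not apply to (1).

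We show that in the plane, and hence for every $n\ge2$, both algorithms can have arbitrary limit sets (Theorem 3) and steps that do not tend to zero (Theorem 4). The examples have unit weights and specially chosen starting points.

The idea is as follows. A hexagon of facilities has a curve of fixed points. When its demand points trace a small loop, the hexagon advances along this curve in proportion to the enclosed area. Loops of size $t^{-1/2}$ have infinite total area, so they suffice to steer it forever. The moving demand points are themselves facilities in another part of the instance. That part converges, and it reads the orientations of the loops from its starting point.

## A THEOREM ON TERMINATION

We begin with a positive result. The lexicographic comparison in the proof is taken from [7, 10].

THEOREM 1: *For every instance of* (1) *and every starting point, the univariate search and the simultaneous search with $\tau\le1/2$ satisfy*
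$$\lim_{T\to\infty}\frac1T\sum_{t<T}|X^{(t+1)}-X^{(t)}|=0.$$
*In particular, they terminate if stopped at the first step shorter than a given positive tolerance.*

Proof: Let $\Phi$ be one iteration, and let $y(X)$ list the link costs in decreasing order. We claim that $y(\Phi X)$ is lexicographically smaller than $y(X)$ unless $\Phi X=X$.

In the univariate search, a facility that moves lowers the largest cost of its own links and changes no other cost. For (2), put $C_l=X_l$ at demand points. The new value of $X_j-X_l$ is
$$(1-2\tau)(X_j-X_l)+\tau(C_j-X_l)+\tau(X_j-C_l).$$
Let $\bar y$ be the largest cost of a link with a moving end. If $j$ moves, these three vectors have cost at most $\bar y$, and the second has cost less than $\bar y$. By convexity every link with a moving end now costs less than $\bar y$. The claim follows.

All facilities stay in the convex hull of their starting locations and the demand points. Any weak limit $\mu$ of the averages of point masses at $X^{(0)},\dots,X^{(T-1)}$ is invariant under the continuous map $\Phi$. The functions $y_1\circ\Phi\le y_1$ have equal integrals, so they agree almost everywhere. The same argument then applies to $y_2,y_3,\dots$ in turn. Hence $\int|\Phi X-X|\,d\mu=0$ for every such $\mu$.

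Q.E.D.

## SIGNALS

From now on we work in the complex plane, with unit weights and no set-up costs. Thus $C_j$ is the center of the smallest disc containing the neighbors of $j$. We call the radius of this disc the *radius* of $j$. We use the standard criterion that a point is the center if and only if it lies in the convex hull of the neighbors farthest from it. A sequence generated by one of the algorithms is called a *run*. Its time index may start at any value.

LEMMA 1: *Given an instance, there is a larger one in which the original facilities reproduce any run of* (2) *with $\tau=1/2$ under the univariate search. They also reproduce it, at half speed, under* (2) *with $\tau=1$.*

Proof: Subdivide every link by a new facility, and put the new facilities first in the order. They move to the midpoints $(X_j+X_l)/2$. The neighbors of an original facility $j$ are then its former neighbors contracted by $1/2$ towards $X_j$, so it moves to $(X_j+C_j)/2$. For $\tau=1$, start the new facilities at the midpoints. The two classes of facilities then move alternately in the same way.

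Q.E.D.

It therefore suffices to study (2) for a fixed $\tau\in(0,1)$. A facility whose center is $Z_t$ has, if suitably started, the location
$$(LZ)_t=\sum_{s\ge1}\tau(1-\tau)^{s-1}Z_{t-s}.$$
Here sequences are taken to be zero before they start. For a bounded sequence $\beta$ and $a>0$,
$$L(t^{-a}\beta)=t^{-a}L\beta+O(t^{-a-1}). \tag{3}$$

A *signal of radius $r$* is the sequence $Z_t$ of locations of one facility in a run, such that $Z_{t+1}-Z_t\to0$ and the lower limit of the radius of that facility is at least $r>0$. Applying a similarity to the whole instance shows that $aZ+b$ and $a\bar Z+b$, for $a\ne0$, are signals of radius $|a|r$.

*A signal can serve as a moving demand point.* Suppose that some new facilities, when treating $Z_t$ as a neighbor, eventually stay within a distance $r'<r$ of it. The center of the facility carrying the signal is $Z_t+o(1)$, so from some time on the new facilities lie inside its smallest disc. Add the links and start the combined run after that time. The old part then moves exactly as before. We take a separate copy of the old instance for each such use.

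LEMMA 2: *If $Z_t\to0$ is a signal of radius $r$, then $LZ$ is a signal of radius $3r/2$.*

Proof: Link a new facility to the signal $2Z$, which has radius $2r$, and to the point $3r$. Its location is $LZ+3r/2$. Its radius and its distance from $2Z$ both tend to $3r/2$. Now translate.

Q.E.D.

## THE RING PROBLEMS

Let $\omega=e^{2\pi i/m}$ and $c=|1-\omega|$. An *$m$-ring* consists of facilities at $z,\omega z,\dots,\omega^{m-1}z$, linked in a cycle. The facility at $z$ has two further neighbors, its *anchors*, and the other facilities have the rotated anchors. The symmetry is preserved by (2), so we follow only $z$.

In this section $z=x+i$ with $x$ real, and the anchors are mirror images in the line $\operatorname{Im}z=1$. Let $A(y)$ be the squared distance from $y+i$ to either anchor. The squared distances from $y+i$ to $\omega^{\pm1}z$ are
$$E_\pm(y,x)=(x-y)^2+c^2(1+xy)\pm2(y-x)\operatorname{Im}\omega. \tag{4}$$
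The center is $y+i$ if $A=\max(E_+,E_-)$ there and $y+i$ lies in the triangle formed by the anchors and a farthest ring neighbor. In that case $z$ stays on the line.

LEMMA 3: *There are real signals $h$ and $\varepsilon$ of radius $10$ such that*
$$h_t=t^{-1}+O(t^{-3/2}),\qquad v_t:=h_t-h_{t+1}\sim t^{-2},\qquad \varepsilon_t=t^{-1/2}+O(t^{-1}).$$

Proof: Take $m=12$ and the anchors $i(1\pm c)$. Note that $c<1$. The equation $A=E_-$ reads
$$(x-y)+(x-y)^2=y^2-c^2xy.$$
For small $x>0$ it has a root $y=x-(1-c^2)x^2+O(x^3)$. Since $y<x$, we have $E_+<E_-$. The point $y+i$ is slightly to the right of the midpoint of the anchors, and $\omega^{-1}z$ is on the same side. So $y+i$ is the center.

Starting from a small $x>0$ we get $x_{t+1}=x_t-a_0x_t^2+O(x_t^3)$, with $a_0=\tau(1-c^2)$. Thus $x_t$ decreases to zero and $1/x_t=a_0t+O(\log t)$. The signal $a_0x_t$ satisfies the first two estimates. They are preserved by $L$, so repeated use of Lemma 2 gives $h$.

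Next take $m=6$ and the anchors $-\gamma h_t$ and $-\gamma h_t+2i$, where $\gamma=\sqrt3/(4\tau)$. These are signals of radius greater than $4$. Now $A=E_-$ reads
$$(x-y)(\sqrt3+x)=2\gamma h_ty+\gamma^2h_t^2.$$
If $t$ is large and $1/2\le\sqrt t\,x_t\le2$, then $0<y<x_t$, and $y+i$ is the center as before. This gives
$$x_{t+1}=x_t\,[1-1/(2t)+O(t^{-3/2})].$$
Hence $\sqrt t\,x_t$ changes by factors $1+O(t^{-3/2})$. If we start at a late time with $x_t=t^{-1/2}$, it stays in $[1/2,2]$ and equals a positive constant plus $O(t^{-1/2})$. Divide by this constant and apply Lemma 2 repeatedly to obtain $\varepsilon$.

Q.E.D.

A sequence $b$ of zeros and ones is *$N$-admissible* if it never has more than $N$ consecutive ones. We give these sequences the product topology. All estimates below are uniform in $b$. The next lemma stores $b$ in a starting point, by the usual nested intervals of symbolic dynamics.

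LEMMA 4: *For every $N$ there are an instance, a starting time and constants $B,G>1$ with the following property. Each $N$-admissible $b$ determines a starting point, continuous in $b$, whose run has a real signal $h_t-v_tu_t$ of radius $2$, where*
$$u_t\in[1/4,\,B]\ \text{ if } b_t=1,\qquad u_t\in[-1/2,\,-1/(4G)]\ \text{ if } b_t=0.$$

Proof: Take $m=4$, so that $E_\pm=(y\pm1)^2+(x\mp1)^2$. Let $1<a<2$ and $\eta=(a-1)/(a+1)$. Define $\mu$ by $|\mu|=\sqrt2$ and $\mu(a+i)=\eta+iq$ with $q>1$. The anchors are $(1+\mu)(a+h_t+i)$ and its mirror image. They are signals of radius greater than $4$, and their limits $a+\eta+i(1\pm q)$ are at distance less than $4$ from $a+i$.

The lines from $\pm i(a+i)$ through $a+i$ have slopes $-\eta$ and $1/\eta$. They meet the segment between the limiting anchors at heights $1-\eta^2$ and $2$, strictly between its ends. So $a+i$ is interior to both triangles formed by these anchors and a ring neighbor.

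Near $x=y=a$, for large $t$, the functions $A-E_\pm$ have negative derivatives in $y$. Let $y_\pm$ be their zeros. The center is $\min(y_+,y_-)+i$. The $y_\pm$ are smooth functions of $(x,h_t)$, and by the choice of $|\mu|$ both equal $a+h_t$ when $x=a+h_t$. At $(a,0)$ their derivatives in $x$ are $-g_\pm$, where
$$g_+=\frac{a-1}{a+1+\eta}<g_-=\frac{a+1}{a-1+\eta}.$$

Write $x_t=a+h_t-v_tu_t$. Then (2) becomes $u_{t+1}=f_t(u_t)$. Since $v_t/v_{t+1}\to1$, the $f_t$ converge, together with their derivatives and uniformly on compact sets not containing $0$, to
$$f(u)=\begin{cases}\rho u-1,&u>0,\\ -Gu-1,&u<0,\end{cases}\qquad \rho=1-\tau-\tau g_+,\quad G=\tau g_--1+\tau .$$

Put $\rho_0=(1-\tau)/2$, $B_0=0$, $B_l=(B_{l-1}+2)/\rho_0$ and $B=B_N$. Choose $a$ so close to $1$ that $\rho\ge\rho_0$ and $G>2B+2$. Let
$$I_0=[-1/2,\,-1/(4G)],\qquad I_l=[1/4,\,B_l]\quad(1\le l\le N).$$
The interior of $f(I_l)$ contains $I_{l-1}$ for $l\ge1$, and the interior of $f(I_0)$ contains all these intervals. For large $t$, the map $f_t$ has the same properties and is monotone on each interval.

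Let $l(t)$ be the number of consecutive ones in $b$ beginning at time $t$. Fix a late starting time. The starting values for which $u_t\in I_{l(t)}$ up to time $T$ form nested nonempty compact intervals. Any $N+1$ consecutive times include one with $b_t=0$, and $G\rho_0^N>4$. So any $N+1$ consecutive steps expand these intervals by a factor of at least $2$. Their lengths therefore tend to zero uniformly in $b$, and they define a unique starting value. The $T$-th interval depends only on the terms of $b$ up to time $T+N$, which gives continuity.

Q.E.D.

## THE THREE POINTS PROBLEM

In Lemma 4 the sequence $b$ appears at size $t^{-2}$. We raise it to size $t^{-1/2}$ by two uses of the amplifier gadget of Sheffield and Smart [10, Section 2.2].

Let a facility have the three neighbors $-1$, $1+U$ and $1+V$, with $U$ and $V$ small. Its center is $U/2$ if $1+V$ lies in the disc with diameter $[-1,1+U]$, that is, if
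$$\operatorname{Re}\,[(2+V)\overline{(V-U)}]\le0. \tag{5}$$
The same holds with $U$ and $V$ exchanged. In all cases, with $\delta=\max(|U|,|V|)$, the center $C$ satisfies
$$|C|\le3\delta. \tag{6}$$
Indeed, the radius is at most $1+\delta$, which gives $|\operatorname{Re}C|\le2\delta$. Also $|\operatorname{Im}C|\le\delta$, because $C$ is in the convex hull of the neighbors.

LEMMA 5: *Fix $H$ with $(1-\tau)^H\le1/4$. For every $N$ and every $M\ge8$ there is an instance in which each $N$-admissible $b$ determines a starting point, continuous in $b$, whose run has a real signal of radius $10$ of the form*
$$p_t=t^{-1/2}(L^M\tilde b)_t+O(t^{-1}). \tag{7}$$
*Here $|\tilde b_t|\le6$, and $\tilde b_t=b_t$ whenever $b_{t-H}=\dots=b_t$.*

Proof: Take $U=h_t-v_tu_t$ from Lemma 4 and $V=(1+i\kappa)h_t$, where $\kappa^2=1/(4G)$. The left side of (5) is $(2+h_t)v_tu_t+\kappa^2h_t^2$. This is negative for large $t$ if $b_t=0$. With $U$ and $V$ exchanged it is $-(2+U)v_tu_t$, which is negative if $b_t=1$. So the center is $(1+i\kappa b_t)/(2t)+O(t^{-3/2})$. By (3) the facility carries a signal of radius $1$,
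$$Y_t=[1+i\kappa(Lb)_t]/(2t)+O(t^{-3/2}).$$

For a second facility take $U=(1+2i/\kappa)Y_t$ and $V=i\varepsilon_t/2$. Both are signals of radius greater than $2$. The left side of (5) and its exchanged version are, respectively,
$$[2(Lb)_t-3/4]/t+O(t^{-3/2})\qquad\text{and}\qquad[1-2(Lb)_t]/t+O(t^{-3/2}).$$
If $b_{t-H}=\dots=b_t$, then $|(Lb)_t-b_t|\le1/4$. For large $t$ the center is then $U/2$ when $b_t=0$, and $V/2$ when $b_t=1$. Using (6) at the other times, we can write the center as $(i/4)t^{-1/2}b'_t+O(t^{-1})$. Here $b'_t$ is complex, $|b'_t|\le6$, and $b'_t=b_t$ at the times just considered.

Multiplication by $-4i$ gives a signal $W=t^{-1/2}Lb'+O(t^{-1})$ of radius $4$. A facility linked to $W+1$ and $\bar W-1$ carries $L(\operatorname{Re}W)$ with radius $1$. Put $\tilde b=\operatorname{Re}b'$ and apply Lemma 2 another $M-2$ times.

Q.E.D.

## THE HEXAGON PROBLEM

Let $\omega=e^{i\pi/3}$. Six facilities $X_j$, with $j$ taken modulo $6$, are linked in a cycle. No symmetry is assumed. Facility $j$ has one further neighbor, at $(2+e_j)\omega^j$, where $e_j=p^1,p^2,0$ for $j\equiv0,1,2\pmod 3$. Here $p=(p^1,p^2)$ is a pair of real inputs.

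The *state* is $(X,p)$, and the *base state* is $X_j=\omega^j$, $p=0$. In the base state all twelve links have length $1$, and each facility is interior to the triangle of its neighbors. Nearby, $C_j$ is therefore the circumcenter of this triangle, and is a smooth function of the state.

Let $\nu\in R^{11}$ list the differences between the length of one link and the lengths of the others. Write $\Delta p_t=p_{t+1}-p_t$. The next lemma is an area rule of the kind familiar in nonholonomic control [4].

LEMMA 6: *Near the base state there are smooth functions $\Theta$ and $K$, equal there to $0$ and $1$ respectively, such that $(\Theta,p,\nu)$ are local coordinates. There are a norm and constants $\lambda<1$ and $C_1$ such that, for any inputs and as long as the state stays near the base state,*
$$\|\nu_{t+1}\|\le\lambda\|\nu_t\|+C_1|\Delta p_t|, \tag{8}$$
$$\Big|\Theta_{T'}-\Theta_T-\sum_{T\le t<T'}K_t\,p^1_t\,\Delta p^2_t\Big|\le C_1\Big(\|\nu_T\|^2+\sum_{T\le t<T'}|\Delta p_t|^2\Big). \tag{9}$$

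Proof: *Stability.* Write $X_j=\omega^j(1+r_j+i\sigma_j/\sqrt3)$. To first order, the side from $j$ to $j+1$ changes in length by $(r_j+r_{j+1}+\sigma_{j+1}-\sigma_j)/2$, and the outer link of $j$ changes by $e_j-r_j$. Equating the three distances from $C_j$, we find that to first order its coordinates $(r,\sigma)$ satisfy
$$2\sigma=\sigma_{j+1}+\sigma_{j-1}+r_{j+1}-r_{j-1},\qquad 6r=4e_j-r_{j+1}-r_{j-1}-\sigma_{j+1}+\sigma_{j-1}.$$
For $p=0$, the characteristic polynomial of this map on the Fourier mode $e^{ij\chi}$ is $x^2-\frac23x\cos\chi-\frac13$. Hence all eigenvalues lie in $[-1,1]$. The eigenvalue $1$ is simple, and its eigenvector has $r_j=0$ and all $\sigma_j$ equal.

For fixed $p$, this eigenvector spans the kernel of $d\nu$. So $\theta=\sum\sigma_j$, $p$ and $\nu$ are local coordinates, and $S=\{\nu=0\}$ is a three-dimensional manifold. On $S$ we have $C(X)=X$, and therefore $C(X)-X=O(\|\nu\|)$ in general.

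A step with $p$ held constant fixes $S$ pointwise. Its derivative at the base state acts on $\nu$ with eigenvalues $1-\tau+\tau x$, where $-1\le x<1$. These have modulus less than $1$, so nearby the step contracts $\nu$ in a suitable norm. Changing $p$ afterwards gives (8).

*A constraint on the steps.* Let $\langle\cdot,\cdot\rangle$ be the scalar product of the plane. Since $C_j$ is equidistant from $X_{j-1}$ and $X_{j+1}$,
$$2\langle X_{j+1}-X_{j-1},\,C_j-X_j\rangle=|X_j-X_{j+1}|^2-|X_j-X_{j-1}|^2.$$
The right sides sum to zero. Thus every step is annihilated, at its initial point, by the form
$$\alpha=\sum_j\langle X_{j+1}-X_{j-1},\,dX_j\rangle.$$
At the base state $\alpha=d\theta$.

For real $s$ and complex $\zeta$ consider the displacement
$$U_j=s\omega^j+2\zeta\omega^{-j}+\bar\zeta(-1)^j.$$
It has $r_j=s+3\operatorname{Re}(\zeta\omega^{-2j})$ and $\sigma_j=\sqrt3\operatorname{Im}(\zeta\omega^{-2j})$. So $d\theta(U)=0$, and every side changes by $s$ to first order. The outer links do the same if $e_j=2s+3\operatorname{Re}(\zeta\omega^{-2j})$. The condition $e_2=0$ determines $s$ from $\zeta$. In this way $\zeta$ parametrizes the plane on which $\alpha$ vanishes in the tangent space of $S$ at the base state. For the displacements $U$ and $U'$ with $\zeta=1$ and $\zeta=i$,
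$$d\alpha(U,U')=2\sum_j\langle U_{j+1}-U_{j-1},\,U'_j\rangle=-48\sqrt3\ne0. \tag{10}$$

*The function $\Theta$.* Let $V_1,V_2$ be the vector fields on $S$ that are annihilated by $\alpha$ and project to $\partial/\partial p^1$ and $\partial/\partial p^2$. Set $\Theta=\theta$ on the curve $p=0$ of $S$. Extend it to the surface $p^1=0$ as a constant along $V_2$, and then to $S$ as a constant along $V_1$.

The function $V_2\Theta$ vanishes when $p^1=0$, so it equals $Kp^1$ with $K$ smooth. The form $d\Theta-Kp^1dp^2$ annihilates $V_1$ and $V_2$. Hence on $S$ it equals $f\alpha$ with $f\ne0$. Taking exterior derivatives and using (10) shows that $K\ne0$ at the base state. Divide $\Theta$, $K$ and $f$ by this value.

Extend these three functions independently of $\nu$. Then add to $\Theta$ a term linear in $\nu$, chosen so that $\partial\Theta/\partial\nu_l=f\alpha(\partial/\partial\nu_l)$ on $S$ for every $l$. In a full neighborhood of the base state we now have
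$$d\Theta=f\alpha+Kp^1dp^2+O(\|\nu\|).$$
The increment of the state is $O(\|\nu_t\|+|\Delta p_t|)$ and is annihilated by $\alpha$. Taylor's formula gives
$$\Theta_{t+1}-\Theta_t=K_t\,p^1_t\,\Delta p^2_t+O(\|\nu_t\|^2+|\Delta p_t|^2).$$
By (8), $\sum\|\nu_t\|^2=O(\|\nu_T\|^2+\sum|\Delta p_t|^2)$, the sums being over $T\le t<T'$. Summing and enlarging $C_1$ proves (9).

Q.E.D.

We take for $p^1$ and $p^2$ two signals (7), produced by sequences $b^1$ and $b^2$. Divide time into *blocks* of length $5\ell$, of three kinds. The table gives the values of the sequences on the five consecutive parts of length $\ell$.

| Block | $b^1$ | $b^2$ |
|---|---|---|
| positive | 0 1 1 0 0 | 0 0 1 1 0 |
| negative | 0 0 1 1 0 | 0 1 1 0 0 |
| idle | 0 0 0 0 0 | 0 0 0 0 0 |

Every choice of blocks gives $2\ell$-admissible sequences, so we set $N=2\ell$. The hexagon starts from $X_j=\omega^j$ at a late block boundary $T_0$. Earlier blocks are idle.

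LEMMA 7: *There are $M$, $\ell$, a neighborhood $\Omega$ of the base state and a function $\gamma(t)=C_2t^{-1/2}$ such that the following holds for all large $T_0$ and all choices of blocks, up to and including the first exit from $\Omega$.*

*(a) $|p_t|\le\gamma(t)$, $\|\nu_t\|\le\gamma(t)$ and $|\Theta_{T_0}|\le\gamma(T_0)$.*

*(b) Let $T\ge T_0$ be a block boundary. Suppose that between $T$ and $T'$ there are some blocks of one sign $\pm$, followed by idle blocks; either group may be empty. Let $\Sigma$ be the sum of $1/t$ over the first times $t$ of those signed blocks that are completed by $T'$. Then*
$$|\Theta_{T'}-\Theta_T\mp\Sigma|\le\Sigma/2+\gamma(T). \tag{11}$$

Proof: Part (a) follows from (7) and (8).

For (b), let $\beta=(L^M\tilde b^1,L^M\tilde b^2)$. The operator $L^M$ is convolution with a probability distribution $k_M$ that has an exponential tail. By Fourier inversion and dominated convergence,
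$$\max k_M\le\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\frac{\tau}{1-(1-\tau)e^{is}}\Big|^Mds\longrightarrow0\qquad(M\to\infty).$$
Put $C_0=12(H+2)$, and fix $M\ge8$ with $4C_0^2C_1\max k_M<1/10$.

The increments of $\tilde b^1$ and $\tilde b^2$ vanish outside windows of $H+2$ steps, one at each switch of the corresponding sequence. In each window they sum to the value $\pm1$ of the switch, and their absolute values sum to at most $C_0$. The contribution of one window to $\Delta\beta$ therefore has the same sum, absolute sum at most $C_0$, and sum of squares at most $C_0^2\max k_M$. It has an exponential tail. None of these bounds depends on $\ell$.

Switches are at least $\ell$ apart, and a signed block has four of them. In a positive block $b^2$ rises while $b^1=1$ and falls while $b^1=0$. In a negative block it rises while $b^1=0$ and falls while $b^1=1$. So we can fix $\ell$ so large that the sums over any signed block satisfy
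$$\Big|\sum\beta^1_t\Delta\beta^2_t\mp1\Big|\le\frac1{10},\qquad C_1\sum|\Delta\beta_t|^2\le\frac15 .$$
Then choose $\Omega$, well inside the domain of Lemma 6, so small that $\sum|K_t-1|\,|\beta^1_t\Delta\beta^2_t|\le1/10$ over any block.

By (7),
$$p^1_t\Delta p^2_t=t^{-1}\beta^1_t\Delta\beta^2_t+O(t^{-3/2}),\qquad|\Delta p_t|^2=t^{-1}|\Delta\beta_t|^2+O(t^{-3/2}).$$
Substitute these in (9). A complete signed block beginning at $t$ contributes $\pm1/t$, with an error of at most $2/(5t)+O(t^{-3/2})$. During idle blocks $\beta$ decays exponentially. So the idle blocks, an unfinished block, the term $\|\nu_T\|^2$ and all the $O(t^{-3/2})$ terms together contribute $O(T^{-1/2})$.

Q.E.D.

## THE NON-CONVERGENCE THEOREMS

Let $D$ be the closed unit disc.

THEOREM 2: *For every $\tau\in(0,1)$ and every $d$ there is a planar instance with unit weights, no set-up costs and $d$ distinguished facilities, which has the following property. Let $q_0,q_1,\dots$ be any sequence in $D^d$ with $q_{j+1}-q_j\to0$. Then there are a run of* (2) *and times $T_0<T_1<\cdots$ such that the vector $Z_t$ of distinguished locations satisfies*
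$$\lim_{j\to\infty}\ \max_{T_j\le t\le T_{j+1}}|Z_t-q_j|=0.$$
*Each distinguished facility carries a signal of radius $10$.*

Proof: Take $2d$ independent hexagons, each driven as in Lemma 7. Choose $\eta>0$ so that $\Omega$ contains all states with $|\Theta|\le15\eta$ and sufficiently small $p$ and $\nu$. Take $T_0$ so large that the bounds of Lemma 7(a) make $p$ and $\nu$ this small, and that $5\gamma(T_0)\le\eta$. We may assume $\gamma(t)\ge1/t$.

We first make each $\Theta$ follow any given sequence $a_j\in[-\eta,\eta]$ with $a_{j+1}-a_j\to0$, using the same times $T_j$ for all hexagons. Some care is needed because the whole run, including its past, depends on blocks not yet chosen.

Suppose that the blocks before $T_j$ have been chosen. Put $\gamma_j=\gamma(T_{j-1})$, where $T_{-1}=T_0$. Suppose also that for each hexagon we have a number $\theta_j$ with $d_j:=|\theta_j-a_j|\le6\eta$ such that, whatever blocks follow, the state stays in $\Omega$ until $T_j$ and
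$$|\Theta_{T_j}-\theta_j|\le2\gamma_j. \tag{12}$$
For $j=0$ this holds with $\theta_0=0$.

Append blocks with the sign of $a_j-\theta_j$ until $\Sigma\ge d_j$. This is possible because the harmonic series diverges, and it gives $\Sigma\le d_j+\gamma_j$. Follow these by idle blocks. By (11) and (12), throughout these blocks
$$|\Theta_t-a_j|\le2d_j+5\gamma_j. \tag{13}$$
In particular $|\Theta_t|\le14\eta$, so no exit from $\Omega$ occurs.

Let $T'$ be a block boundary by which every hexagon has finished its signed blocks. Let $\theta_{j+1}$ be the value of $\Theta_{T'}$ when all later blocks are idle. By (11) and (12), $|\theta_{j+1}-a_j|\le d_j/2+5\gamma_j$. Hence
$$d_{j+1}\le d_j/2+5\gamma_j+|a_{j+1}-a_j|\le6\eta. \tag{14}$$

The value $\Theta_{T'}$ depends continuously on $(b^1,b^2)$. So there is a block boundary $T_{j+1}>T'$ such that idle blocks until $T_{j+1}$ force $|\Theta_{T'}-\theta_{j+1}|\le\gamma(T_j)$ for every hexagon, whatever follows. Choose these idle blocks. By (11) with $\Sigma=0$ they change $\Theta$ by at most $\gamma(T_j)$. This proves (12) for $j+1$.

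The induction defines all the blocks, and hence one starting point. By (14), $d_j\to0$. By (13), $\Theta$ follows $a_j$ as required.

It remains to turn $\Theta$ into a location. The regular hexagons $X_j=\omega^j(1+iy)$ with $p=0$ have twelve equal links, so they form the curve $p=0$, $\nu=0$. On this curve $y=y(\Theta)$ is a smooth change of coordinate with $y(0)=0$. Since $p_t$ and $\nu_t$ tend to zero, in our runs $X_0=1+iy(\Theta_t)+o(1)$. Thus $y$ can follow any sequence with increments tending to zero in some interval $[-\eta',\eta']$. We may take $\Omega$ so small that $|y|\le1/100$ throughout.

Group the hexagons in pairs. For a pair with vertices $X_0$ and $X_0'$, link a new facility to the signals $1-2i(X_0-1)$ and $-1+2(X_0'-1)$. Their radii are close to $2$. The new facility has radius close to $1$ and center $y+iy'+o(1)$. The increments of this center tend to zero, so its location is also $y+iy'+o(1)$. Let $y$ and $y'$ follow $\eta'$ times the real and imaginary parts of one coordinate of $q_j$. Finally, enlarge the instance by the factor $1/\eta'\ge100$.

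Q.E.D.

THEOREM 3: *For the univariate search, and for the simultaneous search with any given $\tau\in(0,1]$, there is a planar instance with unit weights and no set-up costs, with one distinguished facility, which has the following property. Every nonempty compact connected subset of $D$ is the set of accumulation points of this facility for some starting point.*

Proof: Any two points of such a set can be joined by a finite chain in the set with arbitrarily short steps. Concatenate finer and finer chains that pass through finer and finer finite nets. This gives a sequence $q_j$ with $q_{j+1}-q_j\to0$ whose accumulation points form the given set. Apply Theorem 2, and Lemma 1 for the univariate search and for $\tau=1$.

Q.E.D.

THEOREM 4: *For the univariate search, and for the simultaneous search with any given $\tau\in(0,1]$, there are a planar instance with unit weights and no set-up costs, and a starting point, such that*
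$$\limsup_{t\to\infty}|X^{(t+1)}-X^{(t)}|>0.$$
*This run has an accumulation point that is not a fixed point.*

Proof: The last statement follows from the first by continuity. By Lemma 1 it suffices to treat (2) with $\tau<1$.

Take a $4$-ring whose anchors are two signals from Theorem 2. Let them follow $e^{i\psi}$ and $-se^{i\psi}$, up to $o(1)$, where the parameters $(\psi_t,s_t)$ repeat three phases with increments tending to zero:

1. $s$ rises from $0$ to $1/2$, with $\psi$ fixed.
2. $s$ falls from $1/2$ to $0$, with $\psi$ fixed.
3. $\psi$ increases by $2\varphi_0$, with $s=0$.

The constant $\varphi_0>0$ is chosen below. Start the ring at a late time with $|z|\le1$. It then stays within distance $3$ of its anchors, so the signals are undisturbed.

Assume that $z_{t+1}-z_t\to0$, and put $\zeta_t=z_te^{-i\psi_t}$. At every accumulation point $(\zeta,s)$ of $(\zeta_t,s_t)$, the point $\zeta$ is the center of the four points $i\zeta$, $-i\zeta$, $1$, $-s$. There are two cases.

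(i) The points $\pm i\zeta$ are not farthest from $\zeta$. Then $\zeta=(1-s)/2$. This case requires $\sqrt2(1-s)<1+s$, so it does not occur for $s=0$.

(ii) They are farthest. Then $|\zeta-1|\le\sqrt2|\zeta|$, that is, $|\zeta|^2+2\operatorname{Re}\zeta\ge1$. By the convex hull criterion some farthest neighbor $P$ has $\langle P,\zeta\rangle\ge|\zeta|^2>0$. This excludes $P=\pm i\zeta$. It also excludes $P=-s$, which would give $\operatorname{Re}\zeta<0$ and $|\zeta|\le1/2$. Hence $P=1$. It follows that $\zeta$ lies on the circle
$$\Gamma:\quad|\zeta|^2+2\operatorname{Re}\zeta=1,$$
that $\operatorname{Re}\zeta\ge|\zeta|^2$, and that $|\zeta+s|\le|\zeta-1|$. Therefore
$$1/3\le\operatorname{Re}\zeta\le(1-s)/2. \tag{15}$$
This case does not occur for $s=1/2$.

In both cases $\operatorname{Re}\zeta\ge1/4$. So $\varphi_t=\arg\zeta_t$ is defined for large $t$ and has increments tending to zero. It tends to zero along the times with $s_t=1/2$.

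The point $\zeta=\sqrt2-1$ of $\Gamma$ is interior to the triangle with vertices $1,i\zeta,-i\zeta$. Choose a small $\varphi_0$ so that the same holds for all $\zeta\in\Gamma$ with $|\arg\zeta|\le3\varphi_0$. For the point of this arc with argument $\varphi$, put $s(\varphi)=1-2\operatorname{Re}\zeta$. This function is positive, even, and strictly increasing in $|\varphi|$.

Call $(\zeta,s)$ *locked* if $\zeta$ is on this arc and $s<s(\arg\zeta)$. Near a locked pair the center is the circumcenter of $iz$, $-iz$ and the first anchor. It lies close to $z$ on the line through $0$ and $z$. So the step preserves $\arg z$ exactly.

Fix $\varphi$ with $0<\varphi\le\varphi_0$. Consider the steps of phases 1 and 2 at which $|\varphi_t|$ crosses the value $\varphi$. Any accumulation point along these steps falls under (ii) and is not locked. By (15) it has $s=s(\varphi)$. Thus late crossings of $\varphi$ occur only at $s_t=s(\varphi)+o(1)$.

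Suppose that a late phase 1 begins with $|\varphi_t|\ge\varphi_0$. Since it ends with $\varphi_t$ near zero, $|\varphi_t|$ crosses $\varphi_0/2$ and later $\varphi_0/4$. Then $s_t$ decreases between these times, which is impossible. Similarly, a late phase 2 cannot end with $|\varphi_t|\ge\varphi_0$, because $s_t$ would have to increase. Hence every late phase 3 begins and ends with $|\varphi_t|<\varphi_0$.

All accumulation points with $s=0$ and $|\arg\zeta|\le3\varphi_0$ are locked. So in a late phase 3, $\arg z_t$ stays constant as long as $|\varphi_t|\le3\varphi_0$. Since $\psi$ changes by only $2\varphi_0$, this lasts for the whole phase. Therefore $\varphi_t$ changes by exactly $2\varphi_0$ between two values in $(-\varphi_0,\varphi_0)$, a contradiction.

Q.E.D.

## A DISCUSSION ON THE GENERAL PROBLEM

A run that starts in a plane containing the demand points stays in that plane. Theorems 3 and 4 thus hold in every dimension $n\ge2$, and the line is the only space in which the convergence theorems quoted in the introduction are valid. The model of [2] also links each facility to itself with a positive weight. All radii in our runs are bounded away from zero, so a sufficiently small weight of this kind changes nothing. Theorem 4 therefore shows that the hypothesis of [2, Corollary 5.7] can fail, and its conclusion with it.

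By Theorem 1 a stopping rule based on the length of a step still ends the univariate search. Theorems 3 and 4 show that such a rule does not certify that the facilities have settled. After any number of short steps they may still travel a fixed distance, or make a long step.

Our instances are large, and their starting points carry an infinite sequence of instructions. We do not know whether the algorithms converge for almost every starting point, or when the facilities are taken in random order. We also leave open whether Theorem 1 extends to $1/2<\tau<1$. Finally, the constructions depend on links between facilities, and they make no claim about the model of [5].

## REFERENCES

1. G. AMIR, F. NAZAROV and Y. PERES, Convergence Rate of $\ell^p$-Energy Minimization on Graphs: Sharp Polynomial Bounds and a Phase Transition at $p=3$, arXiv:2508.19411, 2025.
2. M. BAČÁK, J. HERTRICH, S. NEUMAYER and G. STEIDL, Minimal Lipschitz and $\infty$-Harmonic Extensions of Vector-Valued Functions on Finite Graphs, arXiv:1903.04873, 2019.
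3. J. BOLTE and E. PAUWELS, Curiosities and Counterexamples in Smooth Convex Optimization, *Mathematical Programming*, 2022, *195*, pp. 553-603.
4. R. W. BROCKETT, Control Theory and Singular Riemannian Geometry, in *New Directions in Applied Mathematics*, Springer-Verlag, New York, 1982, pp. 11-27.
5. Z. DREZNER, The Weighted Minimax Location Problem with Set-up Costs and Extensions, *RAIRO Operations Research*, 1991, *25*, pp. 55-64.
6. J. ELZINGA, D. W. HEARN and W. D. RANDOLPH, Minimax Multifacility Location with Euclidean Distances, *Transportation Science*, 1976, *10*, pp. 321-336.
7. E. LE GRUYER and T. V. PHAN, Kirszbraun Extension on Connected Finite Graph, arXiv:1511.01748, 2015.
8. R. F. LOVE, G. O. WESOLOWSKY and S. KRAEMER, A Multifacility Minimax Location Method for Euclidean Distances, *International Journal of Production Research*, 1973, *11*.
9. M. J. D. POWELL, On Search Directions for Minimization Algorithms, *Mathematical Programming*, 1973, *4*, pp. 193-201.
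10. S. SHEFFIELD and C. K. SMART, Vector-Valued Optimal Lipschitz Extensions, *Communications on Pure and Applied Mathematics*, 2012, *65*, pp. 128-154.
11. V. VORÁČEK and T. WERNER, Convergence of Some Convex Message Passing Algorithms to a Fixed Point, *Proceedings of the 41st International Conference on Machine Learning*, PMLR *235*, 2024.
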